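\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\A}{\bm{A}}
\newcommand{\W}{\bm{W}}
\newcommand{\eb}{\bm{e}}
\newcommand{\m}{\bm{m}}
\newcommand{\pb}{\bm{p}}
\newcommand{\qb}{\bm{q}}
\newcommand{\cb}{\bm{c}}
\newcommand{\vb}{\bm{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\halt}{\mathsf{halt}}

\title{From Self-Attention to Turing Machines:\\ The Extent and the Limits of Distribution Collapse}
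\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention head that repeatedly samples a token from its own context generates a \emph{context-conditioned Markov chain} (CCMC). Ildiz et al.\ (2024) observed that such text collapses onto a few tokens and analyzed a two-token example. They asked how the token distribution evolves in general, and when the weights can be learned from one trajectory. We study both questions for arbitrary vocabularies. We first show that collapse has a geometric cause: a token whose key lies in the interior of the convex hull of the keys dies out almost surely. If the key-query matrix is symmetric and the embeddings are generic, the number of surviving tokens is at most one plus the number of negative eigenvalues of that matrix, and this is sharp. We then show that without symmetry no computable description of the outcome exists. One fixed softmax head, with no MLP, value matrix, normalization layer or positional encoding, simulates a universal Turing machine while sampling at temperature one. Its total error probability over an infinite run is arbitrarily small. For this head it is undecidable whether a prompt leads to collapse, and whether the trajectory determines the weights, even under the promise that the relevant probability is above $0.99$ or below $0.01$.
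\end{abstract}

\section{Introduction}

A transformer \cite{vaswani} generates text by reading its own output. Each sampled token changes the distribution of all later ones, and this feedback often ends in repetition \cite{holtzman}. Ildiz, Huang, Li, Rawat and Oymak \cite{ildiz} isolated the feedback in a minimal model. A single head that samples from its attention map follows a Markov chain whose transitions are reweighted by the token counts of the context. They called this process a context-conditioned Markov chain (CCMC).

In their experiments one or two tokens take over the text. Their analysis of this \emph{winner-takes-all} effect covers two tokens and a base chain that ignores its current state. In the same example they argue heuristically that collapse can make the weights unlearnable from one trajectory, and they leave a general characterization open. Later work shows that attention models need not converge \cite{blumer}. This leaves the following question.
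\begin{quote}
\textbf{Q:} Which tokens survive in the text generated by self-attention? Can the weights and the prompt tell us whether the text collapses, and whether the model can be learned from it?
\end{quote}

Our starting point is that the logarithms of the token counts are, up to a convergent error, linear in the weighted numbers of times each token has served as the query. Combined with convexity, this identity forces collapse. Combined with a suitable choice of weights, it turns the head into a computer. Our contributions are as follows.

\begin{itemize}[leftmargin=5mm]
\item \textbf{Collapse onto the convex hull (Sec.~\ref{sec hull}).} Tokens with interior keys have polynomially vanishing frequency. This holds for any number of heads and for queries computed by an arbitrary network. For a rank-$r$ head and $K$ Gaussian embeddings, only $O((\log K)^{(r-1)/2})$ tokens survive on average.
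\item \textbf{A sharp count of the winners (Sec.~\ref{sec sym}).} For a symmetric key-query matrix with $\nu$ negative eigenvalues and generic embeddings, at most $\nu+1$ tokens survive, whatever the vocabulary size. A positive semidefinite matrix leaves exactly one winner. Without symmetry, any number of tokens can survive in dimension two.
\item \textbf{One head is a universal computer (Sec.~\ref{sec universal}).} This is our main result. For every machine we construct a CCMC whose successive winners spell out the machine's run on an input given in the prompt. A permanent winner emerges exactly when the machine halts.
\item \textbf{Single-trajectory learning is undecidable (Sec.~\ref{sec learning}).} In the same construction, maximum likelihood recovers the weights if the machine runs forever. If it halts, different weights produce nearly indistinguishable infinite trajectories.
\end{itemize}

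\section{Setup: Self-Attention and Its Token Counts}\label{sec setup}

\textbf{Notation.} We write $[K]=\{1,\dots,K\}$ and $z^+=\max(z,0)$. The all-ones vector is $\one$, and $\one(E)$ is the indicator of $E$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Attention-based Generation}

Token $j\in[K]$ has an embedding $\eb_j\in\R^d$, and $\W\in\R^{d\times d}$ is the key-query matrix. The prompt is $X=(x_1,\dots,x_L)$. For $t\ge L$, the head picks a position $\tau\le t$ with probability proportional to $\exp(\eb_{x_\tau}^\top\W\eb_{x_t})$ and appends $x_{t+1}=x_\tau$. This is the sampling-from-softmax rule of \cite{ildiz}. Tokens absent from the prompt never appear, so we always assume that the prompt contains every token.

Let $N_j(t)$ count the occurrences of $j$ in $x_1,\dots,x_t$. Let $\m(t)=\bm N(t)/t$, and let $\Fc_t$ be the history up to time $t$. Token $j$ \emph{survives} if $\limsup_t m_j(t)>0$.

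\begin{definition}[CCMC, \cite{ildiz}]
The CCMC of a matrix $\A\in(0,\infty)^{K\times K}$ is the process with
\[
\Pb(x_{t+1}=j\mid\Fc_t)=\frac{A_{x_tj}\,N_j(t)}{(\A\bm N(t))_{x_t}}.
\]
\end{definition}

The head generates the CCMC of $A_{ij}=\exp(\eb_j^\top\W\eb_i)$. Conversely, every positive matrix arises from one-hot embeddings and $W_{ji}=\log A_{ij}$. Rescaling a row of $\A$ does not change the process, and normalizing the rows gives the base Markov chain of \cite{ildiz}.

\subsection{A Linear Law for the Log-Counts}

\begin{lemma}\label{lem log}
Consider any token process whose prompt contains every token, and let $p_j(t)=\Pb(x_{t+1}=j\mid\Fc_t)$. Then
\[
\log N_j(t)=\log N_j(L)+\sum_{\tau=L}^{t-1}\frac{p_j(\tau)}{N_j(\tau)}+\xi_j(t),
\]
where $\xi_j(t)$ converges almost surely and $\Pb(\sup_t|\xi_j(t)|>2)\le 2/N_j(L)$.
\end{lemma}

The martingale behind this lemma is a standard tool for reinforced random walks \cite{tarres}. For a CCMC the lemma reads
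\begin{equation}\label{eq linear}
\log N_j(t)=\log N_j(L)+\sum_iT_i(t)A_{ij}+\xi_j(t),\qquad
T_i(t)=\sum_{\tau=L}^{t-1}\frac{\one(x_\tau=i)}{(\A\bm N(\tau))_i}.
\end{equation}

We use $\sigma(t)=\sum_iT_i(t)$, which is of order $\log(t/L)$, as a new time variable. Define $w_i(\sigma(t))=T_i(t)$ and interpolate linearly. The functions $w_i$ are nondecreasing and $\sum_iw_i(\sigma)=\sigma$. The increase of $w_i$ over an interval is the \emph{gain} of token $i$. Given numbers $y_j(0)$ with $|y_j(0)-\log N_j(L)|\le1$, define the \emph{level} and the \emph{deficit} of token $j$ by
\[
y_j(\sigma)=y_j(0)+\sum_iw_i(\sigma)A_{ij},\qquad D_j(\sigma)=\max_ly_l(\sigma)-y_j(\sigma).
\]
By Lemma~\ref{lem log}, the event
\begin{equation}\label{eq good}
\Ec=\{|\log N_j(t)-y_j(\sigma(t))|\le3\text{ for all }j\text{ and all }t\ge L\}
\end{equation}
has probability at least $1-\sum_j2/N_j(L)$.

\begin{lemma}\label{lem leak}
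There is a constant $C_{\A}$, depending only on $\A$, such that on $\Ec$, for all $i$ and all $\sigma_1\le\sigma_2$,
\[
w_i(\sigma_2)-w_i(\sigma_1)\le1+C_{\A}\int_{\sigma_1}^{\sigma_2}e^{-D_i(\sigma)}\,d\sigma .
\]
\end{lemma}

Thus only tokens near the top level gain appreciably, and a token that gains adds its row of $\A$ to the levels. This is a perturbed form of fictitious play. The single event $\Ec$ controls the sampling noise for all time, so our constructions need no further probabilistic estimates. Both lemmas are proved in Appendix~\ref{app setup}.

\section{Distribution Collapse: Which tokens survive?}\label{sec collapse}

\subsection{Collapse onto the Convex Hull}\label{sec hull}

Our first result holds in a more general model. Let $\Qc\subset\R^d\setminus\{0\}$ be compact. At time $t$ the model chooses a probability measure $\pi_t$ on $\Qc$, as an arbitrary function of the text so far, and samples according to
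\begin{equation}\label{eq general}
\Pb(x_{t+1}=j\mid\Fc_t)=\int\frac{N_j(t)\,e^{\qb^\top\eb_j}}{\sum_lN_l(t)\,e^{\qb^\top\eb_l}}\,d\pi_t(\qb).
\end{equation}
This covers mixtures of heads whose queries come from a network of any depth. For the CCMC, $\pi_t$ is the point mass at $\W\eb_{x_t}$.

\begin{theorem}\label{thm hull}
In the model \eqref{eq general}, suppose that $\eb_j$ lies in the interior of the convex hull of $\eb_1,\dots,\eb_K$. Then there is $\rho_j<1$, depending only on the embeddings and on $\Qc$, such that $N_j(t)=O(t^{\rho_j})$ almost surely.
\end{theorem}

For one head we may replace each embedding by its \emph{key}, its orthogonal projection onto the range of $\W$. This leaves all scores unchanged.

\begin{corollary}\label{cor gauss}
Fix $\W$ of rank $r\ge1$, and let the embeddings be $K\ge2$ independent standard Gaussian vectors. For every prompt, the expected number of surviving tokens is at most $C_r(\log K)^{(r-1)/2}$.
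\end{corollary}

\subsection{The Number of Winners for Symmetric Weights}\label{sec sym}

In high dimension every key may be a vertex of the hull. For symmetric weights we obtain a bound that does not depend on $K$, under the following nondegeneracy condition.

\begin{assumption}\label{ass generic}
Every principal submatrix of $\A$ is nonsingular.
\end{assumption}

For each symmetric $\W\ne0$, this holds for Lebesgue-almost every choice of embeddings. Indeed, each principal minor is analytic in the embeddings. A minor of order $s$ is a nonzero Vandermonde determinant, up to a positive factor, at the embeddings $\bm u,2\bm u,\dots,s\bm u$ with $\bm u^\top\W\bm u\ne0$.

\begin{theorem}\label{thm sym}
Let $\W$ be symmetric with $\nu$ negative eigenvalues, and suppose Assumption~\ref{ass generic} holds. For every prompt, almost surely, $\m(t)$ converges to a random vector $\pb$ with
\[
|\operatorname{supp}\pb|\le\nu+1,\qquad
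\lim_{t\to\infty}\frac{\log N_j(t)}{\log t}=\frac{(\A\pb)_j}{\pb^\top\A\pb}\quad\text{for all }j.
\]
For every such $\W$ there is a vocabulary on which $\nu+1$ tokens survive almost surely.
\end{theorem}

In particular, tied query and key matrices give $\nu=0$, and one token takes over the whole text. The bound is not a consequence of the rank of $\A$, which is full. The proof shows instead that the text can settle on a set of tokens only if $\W$ is negative definite along their affine span and their embeddings are affinely independent.

Symmetry is essential, and all vertices of the hull can survive together.

\begin{theorem}\label{thm rotate}
Let $d=2$, and let the embeddings be the vertices of a regular $K$-gon on the unit circle, with $K\ge3$. There is a rotation $\W$ such that, from every prompt, with positive probability $\limsup_tm_j(t)=1$ for every token $j$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app collapse}.

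\section{Universal Computation with a Single Head}\label{sec universal}

In Theorem~\ref{thm rotate} the tokens take over in a fixed cyclic order. We now show that the order can encode an arbitrary computation.

\medskip\noindent\textbf{Setting.} A \emph{two-stack machine} has two binary stacks and a finite set $I$ of instructions. An instruction pushes a specified bit onto a specified stack, pops a specified bit from a specified stack, or does nothing. After executing $\iota$, the machine reads the top bit $b$ of a stack $j(\iota)\in\{1,2\}$ and moves to the instruction $\operatorname{next}(\iota,b)$. An empty stack reads as $0$. The initial instruction $\iota_0$ does nothing. So does the instruction $\halt$, which is its own successor.

The input $\omega$ is placed on the first stack, and $\iota_0,\iota_1,\dots$ is the resulting run. The input is \emph{legal} if a bit is popped only when it is on top of a nonempty stack. Storing the two halves of a tape on the stacks, with end markers, simulates any Turing machine by legal runs.

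\begin{theorem}\label{thm universal}
For every two-stack machine there are a positive rational matrix $\A$, a constant $C$, and a labeling of some of the $K$ tokens by instructions, including a token $h$ labeled $\halt$, with the following property. From a legal input $\omega$ and a rational $\delta\in(0,1)$ one can compute a prompt such that, with probability at least $1-\delta$, all of the following hold.
\begin{enumerate}[label=(\roman*)]
\item List the labeled tokens in the order in which their frequencies rise above $0.99$, deleting immediate repetitions of a token. Their labels are $\iota_0,\iota_1,\dots$, up to the first $\halt$ if there is one. The entry $\iota_s$ appears by time $\delta^{-1}\exp(C^{s+|\omega|+1})$.
\item If the machine halts, then $m_h(t)\to1$ and $N_j(t)=\Theta(t^{1/3})$ for all $j\ne h$.
\item If the machine does not halt, then $\limsup_tm_j(t)=1$ for at least half of the tokens, and $\m(t)$ does not converge. Moreover, $\min_jN_j(t)\ge t^{0.9}$ for all large $t$.
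\end{enumerate}
\end{theorem}

The matrix does not depend on the input, on $\delta$, or on the length of the run. The proof is in Appendix~\ref{app universal}, and has three parts.

\medskip\noindent\textbf{A clock.} Tokens $a_0,\dots,a_{n-1}$ take the lead in cyclic order, with geometrically growing margins.

\medskip\noindent\textbf{A ReLU at each handover.} Between $a_k$ and $a_{k+1}$ we place a token $b_k$, whose column is the average of their columns plus a correction. The amount $z_k$ by which its level exceeds the average of their levels is then unaffected by the clock, and serves as memory. When $a_k$ hands the lead to $a_{k+1}$, their levels cross like two lines, and $b_k$ lies above both for a time $4z_k^++O(1)$. During that time its row adds a prescribed multiple of $z_k^+$ to each of the other memory cells.

\medskip\noindent\textbf{Error control.} Two banks of such tokens run the recurrence $\vb_{s+1}=\vb_{s-1}+f(\vb_s)+O(1)$, for any bias-free ReLU network $f$ with one hidden layer. We encode the machine so that the $O(1)$ errors have a small total effect over an infinite run.

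\section{Single-Trajectory Learning Is Undecidable}\label{sec learning}

Let $\Pb_{\A,X}$ be the law of the infinite trajectory generated from the prompt $X$. To measure whether a trajectory determines the model, define
\[
\sep(\A,X)=\inf_{\A'}\operatorname{TV}(\Pb_{\A,X},\Pb_{\A',X}),
\]
where $\A'$ ranges over the positive matrices whose base chain differs from that of $\A$. If some estimator is almost surely consistent for all models, then $\sep=1$. If $\sep<\varepsilon$, there is a second model such that no estimator converges to the truth under both with probability above $(1+\varepsilon)/2$.

\begin{lemma}\label{lem learn}
The following hold for every CCMC.
\begin{enumerate}[label=(\alph*)]
\item Let $E$ be the event that $\min_jN_j(t)\ge t^{0.9}$ for all large $t$. Almost surely on $E$, the maximum likelihood estimate of the base chain has error $O(t^{-1/5})$. Moreover, $\sep(\A,X)\ge\Pb(E)$.
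\item For every token $i$, $\sep(\A,X)\le1-\Pb\big(N_i(t)=O(t^{1/3})\big)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app learning}. Maximum likelihood is the estimator considered in \cite{ildiz}.

\begin{theorem}\label{thm undecidable}
There is a fixed positive rational matrix $\A$ for which no algorithm, given a prompt $X$ that satisfies one of the following two conditions, decides which one it satisfies.
\begin{enumerate}[label=(\Alph*)]
\item With probability at least $0.99$, the frequency of one token tends to $1$. Also $\sep(\A,X)\le0.01$.
\item With probability at least $0.99$, the token frequencies do not converge and the maximum likelihood estimate converges to the true base chain. Also $\sep(\A,X)\ge0.99$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm universal} to a universal machine with $\delta=0.01$. By Lemma~\ref{lem learn}, halting inputs give prompts of type (A), and other legal inputs give prompts of type (B). An algorithm separating the two would decide the halting problem.
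\end{proof}

Hence no computable criterion in terms of the weights and the prompt can approximate the probability of a single winner, or the separation $\sep$, for general attention heads.

\section{Related Work}

\noindent\textbf{Long-run behavior of attention models.} The model, the two questions, and the idea that rare transitions obstruct learning are due to Ildiz et al.\ \cite{ildiz}. Blumer et al.\ \cite{blumer} describe long generations of transformers by a differential equation and give a three-token, one-layer model that fails to converge. Xu and Fang \cite{xufang} relate repetition to a first-order Markov limit at long context. Convex hulls appear in two different settings: the output layer limits the probability of interior words at a single step \cite{demeter}, and hidden states cluster near the boundary of a polytope as depth grows \cite{geshkovski}.

\medskip\noindent\textbf{Reinforced random walks.} The CCMC is Pemantle's vertex-reinforced random walk \cite{pemantle92}. The convergence statement in Theorem~\ref{thm sym} is his, and Bena\"im \cite{benaim} showed that convergence can fail without symmetry. Stable limits and the growth exponents of rare vertices were studied by Bena\"im and Tarr\`es \cite{bt}. Avoidance of unstable equilibria is also a classical principle \cite{pemantle90,pemantle92}. We include a direct proof that covers boundary equilibria. It compares two trajectories, an idea also used for saddle points in optimization \cite{jin}. The new content of Theorem~\ref{thm sym} is the bound in terms of $\W$, whose last step uses Bapat's observation on entrywise logarithms \cite{bapat}. The proof of Theorem~\ref{thm hull} is a stochastic form of the elimination of dominated strategies \cite{hs}.

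\medskip\noindent\textbf{Turing completeness.} Transformers are known to be Turing complete with hard attention \cite{perez,merrill}, softmax attention \cite{jiang}, sliding windows without positional encoding \cite{lmt}, and one layer of linear attention \cite{lean}. Several of these simulations are far more efficient than ours. The head in Theorem~\ref{thm universal} has only a key-query matrix, can only copy a token from its context, and must sample. To our knowledge, universality was not known for this model or for vertex-reinforced random walks. Andrade, Frongillo and Piliouras \cite{afp} proved it for deterministic replicator dynamics by a different method.

Our clock follows Shapley's cycling example for fictitious play \cite{shapley}. We encode stacks as Siegelmann and Sontag do \cite{ss}, and record the history as Bennett does \cite{bennett}. The second-order recurrence is Fredkin's device for reversible dynamics \cite{tm}.

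\section{Discussion}

Distribution collapse is a general property of attention heads that copy from their context. Convexity removes the interior tokens, and symmetry leaves at most $d+1$ of the rest. Among the extreme tokens of a general head, the competition can carry out any computation. Neither collapse nor single-trajectory learnability then admits a computable characterization.

These results have limits. The simulation is doubly exponentially slow and uses very long prompts, so it concerns what can be predicted about attention and does not describe practical models. It tolerates sampling noise but uses exact weights, and we do not know whether an open set of heads is universal. Theorem~\ref{thm undecidable} separates the probabilities $0.99$ and $0.01$. It does not settle whether consistency with probability exactly one, as a property of the matrix alone, is decidable. Finally, our collapse theorems need keys that depend only on the token. Extending them to positional or context-dependent keys remains open.

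\appendix

\section{Proof of Lemmas in Section~\ref{sec setup}}\label{app setup}

\subsection{Proof of Lemma~\ref{lem log}}

Let $a=N_j(L)$ and consider the martingale
\[
M(t)=\sum_{\tau=L}^{t-1}\frac{\one(x_{\tau+1}=j)-p_j(\tau)}{N_j(\tau)}.
\]
Each occurrence of $j$ increases $N_j$ by one, so
\[
\E M(t)^2\le\E\sum_\tau\frac{\one(x_{\tau+1}=j)}{N_j(\tau)^2}\le\sum_{k\ge a}\frac1{k^2}\le\frac2a .
\]
Thus $M$ converges almost surely, and $\Pb(\sup_t|M(t)|>1)\le2/a$ by Doob's inequality. Moreover,
\[
\xi_j(t)=M(t)-\sum_{k=a}^{N_j(t)-1}\Big(\frac1k-\log\frac{k+1}k\Big).
\]
The last sum is nondecreasing in $t$ and lies in $[0,1]$. \qed

\subsection{Proof of Lemma~\ref{lem leak}}

Fix $\sigma$. Let $t$ and $t'$ be the last times with $\sigma(t)\le\sigma$ and $\sigma(t')\le\sigma+1$. With $a=\min_{k,l}A_{kl}$,
\[
w_i(\sigma+1)-w_i(\sigma)\le\sum_{\tau=t}^{t'}\frac{\one(x_\tau=i)}{a\tau}\le\frac{N_i(t')}{a\max_lN_l(t)}.
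\]
The levels are Lipschitz, and one step increases $\sigma(\cdot)$ by at most $1/a$. So on $\Ec$ the right side is at most $Ce^{-D_i(\sigma)}\le C_{\A}\int_\sigma^{\sigma+1}e^{-D_i}$. Split $[\sigma_1,\sigma_2]$ into unit intervals and one shorter interval, on which the gain is at most $1$. \qed

\subsection{A Supplementary Lemma}

Our constructions proceed in steps, in each of which two or three tokens are declared \emph{active}. The next lemma justifies treating the other tokens as bounded errors.

\begin{lemma}\label{lem boot}
Work on $\Ec$. Fix a possibly unbounded interval $[\sigma_1,\sigma_2]$ and at least two active tokens. Let $J$ be the largest initial subinterval on which the inactive tokens gain at most $K$ in total. If
\[
\sum_{i\text{ inactive}}\int_Je^{-D_i}\le\frac1{C_{\A}},
\]
then $J$ is the whole interval.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem leak}, the inactive tokens gain at most $(K-2)+1<K$ on $J$. Gains are continuous, so $J$ cannot end early.
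\end{proof}

We call $\max_jy_j-\min_jy_j$ the \emph{spread}. On an interval whose length is at most a constant times the initial spread, the spread grows by at most a constant factor.

\section{Proof of Theorems in Section~\ref{sec collapse}}\label{app collapse}

\subsection{Proof of Theorem~\ref{thm hull} and Corollary~\ref{cor gauss}}

Since $\eb_j$ is interior, the embeddings affinely span $\R^d$, and $\eb_j=\sum_l\alpha_l\eb_l$ with all $\alpha_l>0$ and $\sum_l\alpha_l=1$. For $\qb\ne0$ the numbers $\qb^\top\eb_l$ are not all equal. Strict convexity of the exponential and compactness of $\Qc$ give
\[
\rho_j:=\max_{\qb\in\Qc}\frac{e^{\qb^\top\eb_j}}{\sum_l\alpha_le^{\qb^\top\eb_l}}<1.
\]
By \eqref{eq general}, $p_j(\tau)/N_j(\tau)\le\rho_j\sum_l\alpha_lp_l(\tau)/N_l(\tau)$. Summing over $\tau$ and applying Lemma~\ref{lem log} to both sides gives, almost surely,
\[
\log N_j(t)\le\rho_j\sum_l\alpha_l\log N_l(t)+O(1)\le\rho_j\log t+O(1).
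\]

For the corollary we may assume $K>r$. The keys are independent standard Gaussians in the range of $\W$. Almost surely the queries $\W\eb_i$ are nonzero and every key is either interior or a vertex of the hull. The expected number of vertices of the convex hull of $K$ Gaussian points in $\R^r$ is $\Theta_r((\log K)^{(r-1)/2})$ \cite{as,bv}. \qed

\subsection{Proof of Theorem~\ref{thm sym}}

Write $\m_t=\m(t)$, $\gamma_t=1/(t+1)$ and $H(\m)=\m^\top\A\m$. For $S\subseteq[K]$, let $\Tc_S$ be the space of vectors supported on $S$ whose entries sum to zero.

\medskip\noindent\textbf{Step 1: Averaging.} For $\m$ in the closed simplex, let $P_{\m}(i,j)=A_{ij}m_j/(\A\m)_i$. Since $\A$ is symmetric, this kernel has the stationary distribution $\mu_j(\m)=m_j(\A\m)_j/H(\m)$. Also $P_{\m}(i,j)\ge c\,m_j$, so it mixes geometrically, uniformly in $\m$. Hence
\[
\bm Q(\m)=\sum_{k\ge0}(\bm P_{\m}^k-\one\bm\mu^\top)=(\bm I-\bm P_{\m}+\one\bm\mu^\top)^{-1}-\one\bm\mu^\top
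\]
is smooth on the closed simplex. Let $\bm g(\m,i)$ be its $i$th row, and let $\bar{\bm g}(\m,i)=\sum_jP_{\m}(i,j)\bm g(\m,j)$. Then $\bm g(\m,i)-\bar{\bm g}(\m,i)=\bm\delta_i-\bm\mu(\m)$, where $\bm\delta_i$ is the $i$th basis vector. Define
\[
F(\m)=\bm\mu(\m)-\m,\qquad
\bm\varepsilon_{t+1}=\bm g(\m_t,x_{t+1})-\bar{\bm g}(\m_t,x_t),\qquad
\tilde\m_t=\m_t+\frac{\bar{\bm g}(\m_t,x_t)}t.
\]
The $\bm\varepsilon_t$ are bounded martingale differences. From $\m_{t+1}-\m_t=\gamma_t(\bm\delta_{x_{t+1}}-\m_t)$ we get
\begin{equation}\label{eq sa}
\tilde\m_{t+1}-\tilde\m_t=\gamma_t\big(F(\m_t)+\bm\varepsilon_{t+1}\big)+O(t^{-2}).
\end{equation}

\noindent\textbf{Step 2: Convergence.} Let
\[
\psi(\m)=\nabla H(\m)^\top F(\m)=\frac2{H(\m)}\sum_jm_j\big((\A\m)_j-H(\m)\big)^2\ge0.
\]
By \eqref{eq sa}, the bounded sequence $H(\tilde\m_t)$ is the sum of $\sum_{\tau<t}\gamma_\tau\psi(\m_\tau)$, an $L^2$-bounded martingale, and an absolutely convergent series. So $\sum_t\gamma_t\psi(\m_t)<\infty$ almost surely. Since $|\psi(\m_{t'})-\psi(\m_t)|\le C(t'-t)/t$ for $t'\ge t$, it follows that $\psi(\m_t)\to0$.

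A zero of $\psi$ with support $S$ is proportional to $\A_S^{-1}\one$, where $\A_S$ is the principal submatrix. Hence $\psi$ has finitely many zeros. The increments of $\m_t$ tend to zero, so $\m_t$ converges to one of them.

\medskip\noindent\textbf{Step 3: Unstable limits have probability zero.} Fix a zero $\pb$ of $\psi$ with support $S$, and suppose that $\cb^\top\A\cb>0$ for some $\cb\in\Tc_S$. We show that $\Pb(\m_t\to\pb)=0$.

Let $\bm J$ be the derivative of $F$ at $\pb$, acting on $\Tc_{[K]}$. For $\cb\in\Tc_S$ we have $\pb^\top\A\cb=0$ and $\bm J\cb=\operatorname{diag}(\pb)\A\cb/H(\pb)\in\Tc_S$. On $\Tc_S$ this map is self-adjoint for the norm $(\sum_{j\in S}c_j^2/p_j)^{1/2}$, with quadratic form $\cb^\top\A\cb/H(\pb)$. So $\Tc_S$ contains an eigenvector with a positive eigenvalue.

Split $\Tc_{[K]}=\mathcal U\oplus\mathcal S$ into the invariant subspaces for the eigenvalues with positive and with nonpositive real part. Let $\Pi$ be the projection onto $\mathcal U$ along $\mathcal S$. We can choose $\lambda>0$ and a Euclidean norm, with $\mathcal U\perp\mathcal S$, such that for all small $\gamma>0$,
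\[
\|(\bm I+\gamma\bm J)\bm u\|\ge(1+3\lambda\gamma)\|\bm u\|\ \text{ on }\mathcal U,\qquad
\|(\bm I+\gamma\bm J)\bm s\|\le(1+\lambda\gamma)\|\bm s\|\ \text{ on }\mathcal S.
\]

The map $\cb\mapsto\bm Q(\pb)^\top\cb$ preserves $\Tc_S$, where it is the inverse of $\bm I-\bm P_{\pb}^\top$. So the differences $\bm g(\pb,j)-\bm g(\pb,l)$ with $j,l\in S$ span $\Tc_S$, and $\Pi$ does not annihilate them all. When $\m_t$ is near $\pb$, each token of $S$ is sampled with probability at least $c$. Therefore
\begin{equation}\label{eq noise}
\E\big[\|\Pi\bm\varepsilon_{t+1}\|^2\mid\Fc_t\big]\ge c\qquad\text{whenever $\m_t$ is close enough to $\pb$.}
\end{equation}

Suppose that $\Pb(\m_t\to\pb)>0$, and let $\eta>0$ be small. By L\'evy's zero-one law, there are arbitrarily large $n$ and a history of length $n$ given which $\|\m_t-\pb\|\le\eta$ for all $t\ge n$ with probability at least $1-\eta$. Run two independent continuations of this history, and mark the second by primes. Let $\vartheta$ be the first time either leaves the $\eta$-ball, so that $\Pb(\vartheta=\infty)\ge1-2\eta$. Put $\bm\Delta_t=\tilde\m_t-\tilde\m_t'$ and $\bm\zeta_t=\bm\varepsilon_t-\bm\varepsilon_t'$. Then $\bm\Delta_n=0$, and for $n\le t<\vartheta$,
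\begin{equation}\label{eq diff}
\bm\Delta_{t+1}=(\bm I+\gamma_t\bm J)\bm\Delta_t+\gamma_t(\bm\zeta_{t+1}+\bm b_t),\qquad
\|\bm b_t\|\le C\eta\|\bm\Delta_t\|+C/t.
\end{equation}
The constants in the rest of this step do not depend on $n$ or $\eta$.

Let $\bm\Psi_t$ be the restriction of $\prod_{k=n}^t(\bm I+\gamma_k\bm J)$ to $\mathcal U$. Then $\|\bm\Psi_t^{-1}\|\le C(n/t)^{3\lambda}$, and $\|\bm\Psi_t\|\le C$ for $t\le2n$. Define
\[
\bm Y=\sum_{n\le t<\vartheta}\gamma_t\bm\Psi_t^{-1}\Pi\bm\zeta_{t+1},\qquad
\bm M_t=\sum_{k=n}^{t-1}\gamma_k\bm\zeta_{k+1}.
\]
Applying \eqref{eq noise} to the terms with $t\le2n$ gives $\E\|\bm Y\|^2\ge c/n$. The increments of $\bm Y$ are bounded by $C\gamma_t$, so $\E\|\bm Y\|^4\le C/n^2$. By the Paley--Zygmund inequality there are $c_0,c_1>0$ with
\begin{equation}\label{eq pz}
\Pb(\|\bm Y\|\ge c_1/\sqrt n)\ge c_0.
\end{equation}
By Doob's inequality there is a constant $C_1\ge1$ such that $\sup_t\|\bm M_t\|\le\beta:=C_1/\sqrt n$ with probability at least $1-c_0/3$. Work on the intersection of this event with $\{\vartheta=\infty\}$.

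Write $\bm\Delta_t-\bm M_t=\bm u_t+\bm s_t$ with $\bm u_t\in\mathcal U$ and $\bm s_t\in\mathcal S$. For small $\eta$, \eqref{eq diff} gives
\begin{align*}
\|\bm u_{t+1}\|&\ge\|\bm u_t\|+\gamma_t\big(3\lambda\|\bm u_t\|-\tfrac\lambda2(\|\bm u_t\|+\|\bm s_t\|)-C\beta\big),\\
\|\bm s_{t+1}\|&\le\|\bm s_t\|+\gamma_t\big(\lambda\|\bm s_t\|+\tfrac\lambda2(\|\bm u_t\|+\|\bm s_t\|)+C\beta\big).
\end{align*}
So $V_t=\|\bm u_t\|-\|\bm s_t\|$ satisfies $V_{t+1}\ge V_t+2\gamma_t(\lambda V_t-C\beta)$. Since $V_t$ is bounded, we must have $V_t\le C\beta/\lambda$ for all $t$. The second inequality now gives $\|\bm s_{t+1}\|\le(1+2\lambda\gamma_t)\|\bm s_t\|+C\beta\gamma_t$. Consequently $\|\bm\Delta_t\|\le C\beta(t/n)^{2\lambda}$.

By \eqref{eq diff},
\[
\bm\Psi_t^{-1}\Pi\bm\Delta_{t+1}=\sum_{k=n}^t\gamma_k\bm\Psi_k^{-1}\Pi(\bm\zeta_{k+1}+\bm b_k).
\]
The left side tends to zero. Hence
\[
\|\bm Y\|\le C\sum_{k\ge n}\gamma_k\Big(\frac nk\Big)^{3\lambda}\Big(\eta\beta\Big(\frac kn\Big)^{2\lambda}+\frac1k\Big)\le C\Big(\eta\beta+\frac1n\Big).
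\]
Choosing $\eta$ small and then $n$ large, we get $\|\bm Y\|<c_1/\sqrt n$ with probability at least $1-2c_0/3$. This contradicts \eqref{eq pz}.

\medskip\noindent\textbf{Step 4: The size of the support.} By Steps 2 and 3, almost surely the limit $\pb$, with support $S$, satisfies $\cb^\top\A\cb\le0$ on $\Tc_S$. Let $\bm\Gamma=\one\one^\top-\A_S/H(\pb)$. This matrix annihilates $\pb$ and its quadratic form is nonnegative on $\Tc_S$, so it is positive semidefinite. It is positive definite on $\Tc_S$, because there $\bm\Gamma\cb=0$ implies $\A_S\cb=0$. Its diagonal entries are below $1$, so all $|\Gamma_{ij}|<1$. For $i,j\in S$,
\[
\eb_i^\top\W\eb_j=\log A_{ij}=\log H(\pb)-\sum_{k\ge1}\frac{(\Gamma_{ij})^k}k.
\]
Entrywise powers of $\bm\Gamma$ are positive semidefinite by the Schur product theorem. Therefore every nonzero $\cb\in\Tc_S$ satisfies
\[
\Big(\sum_ic_i\eb_i\Big)^\top\W\Big(\sum_ic_i\eb_i\Big)\le-\cb^\top\bm\Gamma\cb<0.
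\]
So $\cb\mapsto\sum_ic_i\eb_i$ is injective on $\Tc_S$, and $\W$ is negative definite on its image. This gives $|S|-1\le\nu$.

\medskip\noindent\textbf{Step 5: Exponents and sharpness.} Since $\m_t\to\pb$, summation by parts gives $T_i(t)/\log t\to p_i/(\A\pb)_i=p_i/H(\pb)$. The exponents follow from \eqref{eq linear}.

Sharpness is trivial for $\nu=0$. For $\nu\ge1$, take $\nu+1$ embeddings that form a centered regular simplex in the negative eigenspace of $\W$, with respect to the inner product $-\W$. Then $\A=a\one\one^\top-b\bm I$ with $a>b>0$, and Assumption~\ref{ass generic} holds. A token with $p_j=0$ would have exponent $a/(a-b\|\pb\|_2^2)>1$, which is impossible. \qed

\subsection{Proof of Theorem~\ref{thm rotate}}

Number the vertices cyclically, and let $\W$ rotate by slightly more than $\pi/K$. At the angle $\pi/K$, the entries $A_{kk}$ and $A_{k,k+1}$ are equal and exceed all others in row $k$. So we can arrange that
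\[
A_{k,k+1}-A_{kk}=\gamma>0,\qquad A_{kk}-A_{kl}\ge8\gamma\quad\text{for }l\notin\{k,k+1\}.
\]
Work on $\Ec$. Suppose that at some time, which we reset to $0$, token $k$ leads all others by at least $G$ and the spread is at most $e^{G/8}$. We claim that, for large $G$, the same holds later with $k+1$ and $2G$ in place of $k$ and $G$.

Let $g=y_k(0)-y_{k+1}(0)\ge G$. Declare $k$ and $k+1$ active on $[0,2g/\gamma]$, and call their gains $\alpha$ and $\beta$. On the interval $J$ of Lemma~\ref{lem boot},
\[
y_{k+1}-y_k=\phi+O(1),\qquad\phi=-g+\gamma\alpha+\gamma'\beta,\qquad\gamma'=A_{k+1,k+1}-A_{k+1,k}\ge8\gamma.
\]
We have $\phi(\sigma')-\phi(\sigma)\ge\gamma(\sigma'-\sigma)-O(1)$ for $\sigma'\ge\sigma$. By Lemma~\ref{lem leak}, $\beta=O(1)$ until $\phi$ reaches zero, and $\alpha$ grows by $O(1)$ afterwards. Hence
\[
\alpha=\min(\sigma,g/\gamma)+O(1),\qquad\beta=(\sigma-g/\gamma)^++O(1).
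\]
Let $l$ be inactive. For $\sigma\le g/\gamma$ we have $y_k-y_l\ge G-O(1)$. For later $\sigma$,
\[
y_{k+1}-y_l\ge G-g+9\gamma\alpha-\gamma\beta-O(1)\ge G+7g-O(1).
\]
The interval has length $O(e^{G/8})$, so Lemma~\ref{lem boot} applies. At its end, $k+1$ leads all others by at least $7g-O(1)\ge2G$, and the spread is at most $Ce^{G/8}\le e^{2G/8}$. This proves the claim.

Iterating the claim gives $\limsup_tm_j(t)=1$ for all $j$. From any prompt, the process has positive probability of reaching a count vector that satisfies the hypothesis of the claim and has all entries at least $4K$. Restarted there, it satisfies $\Ec$ with probability at least $1/2$. \qed

\section{Proof of Theorem in Section~\ref{sec universal}}\label{app universal}

\subsection{The Clock and Its Neurons}

Fix $n\ge4$ and a rational matrix $(M_{kl})$ with zero diagonal, indexed by $k,l\in\mathbb Z/n$. Put $\mu=1+\max|M_{kl}|$ and $\rho=8\mu$. There are $K=2n$ tokens: the \emph{clock tokens} $a_k$ and the \emph{neurons} $b_k$. Let $h=b_0$. For a row $i\in\{a_k,b_k\}$ with $i\ne h$, define
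\[
B(i,a_l)=\begin{cases}1&l=k+1,\\0&l=k,\\-1&l=k-1,\\-\rho&\text{otherwise,}\end{cases}
\qquad
B(i,b_l)=\frac{B(i,a_l)+B(i,a_{l+1})}2+\frac{M_{kl}}4\,\one(i=b_k).
\]
Let $\kappa$ be $100$ times the largest absolute value of these entries. Set $B(h,j)=2\kappa\,\one(j=h)$ and
\[
\A=\kappa\one\one^\top+\bm B.
\]
This matrix is positive and rational.

We work on $\Ec$ throughout. Unless stated otherwise, $O(\cdot)$ hides constants that depend only on the construction, and not on the prompt. We subtract $\kappa\sigma$ from all levels, which changes no deficit. Then $y_j(\sigma)=y_j(0)+\sum_iw_i(\sigma)B(i,j)$. The \emph{content} of neuron $b_l$ is
\[
z_l=y_{b_l}-\tfrac12(y_{a_l}+y_{a_{l+1}}).
\]
By construction we have the exact identity
\begin{equation}\label{eq z}
z_l(\sigma)=z_l(0)+\frac14\sum_{k\ne0}w_{b_k}(\sigma)M_{kl}+2\kappa\,w_h(\sigma)\one(l=0).
\end{equation}

\begin{definition}
The levels are \emph{$(k,G)$-ready} if $y_{a_k}-y_{a_l}\ge G$ for all $l\ne k$, $\|\bm z\|_\infty\le G/(4\mu)$, and the spread is at most $e^{G/8}$.
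\end{definition}

In a ready state, $a_k$ leads every other token by at least $G/4$.

\begin{lemma}[One step]\label{lem step}
There is a constant $R$ with the following property. Suppose the levels are $(k,G)$-ready with $G\ge R$. Let $z=z_k$ and $g=y_{a_k}-y_{a_{k+1}}$ be the current values. If $k=0$, assume also that $z\le-R$. Then, over the next $(1+\rho/2)g$ units of time:
\begin{enumerate}[label=(\alph*)]
\item The neuron $b_k$ gains $4z^++O(1)$, and every other neuron gains $O(1)$.
\item Every other neuron keeps a deficit of at least $G/4-O(1)$. If $z<0$, then $b_k$ keeps a deficit of at least $|z|-O(1)$. If $z>0$, then at some time $b_k$ leads all other tokens by at least $z-O(1)$.
\item The final levels are $(k+1,2\mu G)$-ready.
\end{enumerate}
\end{lemma}

\begin{proof}
Reset the time to $0$ and shift the levels so that $y_{a_k}(0)=0$. Declare $a_k$ and $a_{k+1}$ active, and also $b_k$ if $k\ne0$. We first work on the interval $J$ of Lemma~\ref{lem boot}.

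\emph{The handover.} Each active row increases $y_{a_{k+1}}-y_{a_k}$ at rate $1$ and leaves $z_k$ unchanged. Relative to $\frac12(y_{a_k}+y_{a_{k+1}})$, the levels of $a_k$, $b_k$ and $a_{k+1}$ are therefore
\begin{equation}\label{eq lines}
\frac{g-\sigma}2+O(1),\qquad z+O(1),\qquad\frac{\sigma-g}2+O(1).
\end{equation}
Assign to these tokens the intervals $[0,g-2z^+]$, $[g-2z^+,g+2z^+]$ and $[g+2z^+,\infty)$. By \eqref{eq lines}, the deficit of each is at least half the distance from $\sigma$ to its interval, minus $O(1)$. By Lemma~\ref{lem leak}, each gains $O(1)$ outside its interval. All gains sum to $\sigma$. So the gain of each by time $\sigma$ is the length of the part of its interval in $[0,\sigma]$, up to $O(1)$.

Let $\alpha$ be the joint gain of $a_k$ and $b_k$, and let $\beta$ be the gain of $a_{k+1}$. We have shown that
\begin{equation}\label{eq ab}
\alpha=\min(\sigma,g+2z^+)+O(1),\qquad\beta=(\sigma-g-2z^+)^++O(1).
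\end{equation}
Since $\sigma\le(1+\rho/2)g$, this implies $\beta\le\rho\alpha/2+O(1)$. By \eqref{eq z}, we also have
\begin{equation}\label{eq zbound}
\|\bm z(\sigma)\|_\infty\le\mu\|\bm z(0)\|_\infty+O(1)\le G/4+O(1).
\end{equation}

\emph{The inactive tokens.} We have $y_{a_k}=-\beta+O(1)$ and $y_{a_{k+1}}=\alpha-g+O(1)$. By \eqref{eq ab}, the larger of these is at least $-O(1)$. As $n\ge4$, the other clock tokens satisfy
\begin{equation}\label{eq others}
y_{a_{k+2}}\le-G-\rho\alpha+\beta+O(1),\qquad
y_{a_l}\le-G-\alpha-\rho\beta+O(1)\quad(l\notin\{k,k+1,k+2\}).
\end{equation}
So they have deficit at least $G-O(1)$. For $l\ne k$, at least one of $a_l,a_{l+1}$ is among them. By \eqref{eq zbound}, $b_l$ then has deficit at least $G/4-O(1)$.

The interval has length $O(e^{G/8})$, so $\int_Je^{-D_i}=O(e^{-G/8})$ for all these tokens. If $k=0$, then \eqref{eq lines} gives $D_h\ge R+|\sigma-g|/2-O(1)$, so $\int_Je^{-D_h}=O(e^{-R})$. For large $R$, Lemma~\ref{lem boot} shows that $J$ is the whole interval. This proves (a). It also proves (b), where the last assertion holds at $\sigma=g$.

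\emph{The final state.} At the end, $\alpha\ge g-O(1)$ and $g-O(1)\le\beta\le\rho g/2+O(1)$. By \eqref{eq lines} and \eqref{eq others}, $a_{k+1}$ leads every other clock token by at least $\rho g/2-O(1)\ge2\mu G$. By \eqref{eq zbound}, $\|\bm z\|_\infty\le G/2=2\mu G/(4\mu)$. The spread is at most $Ce^{G/8}\le e^{2\mu G/8}$. This proves (c).
\end{proof}

\begin{lemma}[Halting]\label{lem halt}
The following holds if $R$ is large enough. Suppose the levels are $(0,G)$-ready, with $G\ge R$ and $z=z_0\ge R$. Then every token other than $h$ has finite total gain. Every other neuron keeps a deficit of at least $G/4-O(1)$ forever.
\end{lemma}

\begin{proof}
Reset the time, normalize $y_{a_0}(0)=0$, and let $g=-y_{a_1}(0)$. Declare $a_0$ and $h$ active on $[0,\infty)$, and work on the interval $J$ of Lemma~\ref{lem boot}. Both active rows leave $y_{a_0}$ unchanged and increase $y_h$ at rate at least $1/2$. So
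\[
y_{a_0}=O(1),\qquad y_h\ge z+\frac{\sigma-g}2-O(1).
\]
By Lemma~\ref{lem leak}, the gain $\alpha$ of $a_0$ is at most $\min(\sigma,g-2z)+O(1)$. The top level is at least $(\sigma-g)^+/2-O(1)$, and $y_{a_1}=\alpha-g+O(1)$. Hence
\[
D_{a_1}\ge\max(g-\sigma,2z)+\frac{(\sigma-g)^+}2-O(1)\ge z+\frac{|\sigma-g|}2-O(1).
\]
The active rows do not raise the remaining clock tokens, and do not change $z_l$ for $l\ne0$. So every other inactive token has level at most $-G/4+O(1)$, and deficit at least $G/4+(\sigma-g)^+/2-O(1)$. The sum in Lemma~\ref{lem boot} is $O(e^{-z}+e^{-G/8})$, and therefore $J=[0,\infty)$.
\end{proof}

\subsection{Encoding the Machine in a ReLU Recurrence}

Encode a stack with bits $\omega_1,\omega_2,\dots$, listed from the top, by $\sum_i3\omega_i4^{-i}$. The code lies in $[3/4,1]$ if the stack reads $1$, and in $[0,1/4]$ otherwise. A configuration vector $\cb$ consists of the two stack codes $c^1,c^2$ and one history coordinate $c^\iota$ for each $\iota\in I$.

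Instruction $\iota$ acts on $\cb$ by an invertible affine map $\Phi_\iota$. Pushing $b$ sends the stack code $c$ to $(c+3b)/4$, and popping $b$ sends it to $4c-3b$. Every instruction $\iota$ also updates all history coordinates by $c^{\iota'}\mapsto(c^{\iota'}+3\cdot\one(\iota'=\iota))/4$.

Let $\cb_{-1}$ hold the input, with zero history, and let $\cb_s=\Phi_{\iota_s}(\cb_{s-1})$. All coordinates of $\cb_s$ lie in $[0,1]$. The coordinate $c_s^\iota$ is at least $3/4$ for $\iota=\iota_s$, and at most $1/4$ otherwise.

Let $\hat\Phi_\iota$ be the linear map with $\hat\Phi_\iota(1,\cb)=(1,\Phi_\iota(\cb))$. All norms below are sup norms or the induced operator norms. Fix an integer $\Lambda\ge8$ such that the maps $\bm F_\iota=\Lambda\hat\Phi_\iota$ satisfy $\|\bm F_\iota^{-1}\|\le1/2$. For $\vb=(u,\cb)$, define the linear \emph{tests}
\[
\chi_\iota(\vb)=c^\iota-\frac u2,\qquad
\chi_{\iota,1}(\vb)=c^\iota+c^{j(\iota)}-\frac{11u}8,\qquad
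\chi_{\iota,0}(\vb)=c^\iota-c^{j(\iota)}-\frac{3u}8.
\]
At $(1,\cb_s)$ each test has absolute value at least $1/8$. The positive tests are exactly $\chi_{\iota_s}$ and $\chi_{\iota_s,b}$, where $b$ is the bit read after $\iota_s$.

Given $U>0$, call $\vb$ \emph{$s$-valid} if $\|\vb-U\Lambda^s(1,\cb_s)\|\le U\Lambda^s/100$. At an $s$-valid vector, each test has the same sign as at $(1,\cb_s)$ and absolute value at least $U\Lambda^s/16$. So for any test $\chi$ and linear form $\phi$, there is an integer $Z$, independent of $s$ and $U$, such that on valid vectors
\[
(Z\chi(\vb)+\phi(\vb))^+-(Z\chi(\vb))^+=\phi(\vb)\,\one(\chi(\vb)>0).
\]
Apply this to each coordinate of
\[
\sum_{\iota,b}\one(\chi_{\iota,b}(\vb)>0)\,\bm F_{\operatorname{next}(\iota,b)}\vb-\sum_\iota\one(\chi_\iota(\vb)>0)\,\bm F_\iota^{-1}\vb.
\]
We obtain rational vectors $\bm o_p$ and rational linear forms $\ell_p$, depending only on the machine, such that
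\begin{equation}\label{eq f}
f(\vb):=\sum_{p=1}^P\bm o_p\,\ell_p(\vb)^+=\bm F_{\iota_{s+1}}\vb-\bm F_{\iota_s}^{-1}\vb\qquad\text{for every $s$-valid }\vb.
\end{equation}
For each $\iota\in I$ we also include a \emph{display} term with $\ell_p=\chi_\iota$ and $\bm o_p=0$.

\begin{lemma}\label{lem recurrence}
For every $C_0>0$ there is $C_1$ such that the following holds for every legal input $\omega$ and every $U\ge C_14^{|\omega|}$. Let $\vb_0=U(1,\cb_0)$ and $\vb_{-1}=\bm F_{\iota_0}^{-1}\vb_0$. If
\[
\|\vb_{s+1}-\vb_{s-1}-f(\vb_s)\|\le C_0\qquad\text{for }0\le s<S,
\]
then $\vb_s$ is $s$-valid for $0\le s\le S$.
\end{lemma}

\begin{proof}
Let $\bm r_s=\vb_s-\bm F_{\iota_s}\vb_{s-1}$, so that $\bm r_0=0$. We show by induction that $\|\bm r_s\|\le2C_0$ and that $\vb_s$ is $s$-valid. Suppose this holds up to $s$. By \eqref{eq f},
\[
\vb_{s+1}-\vb_{s-1}-f(\vb_s)=\bm r_{s+1}+\bm F_{\iota_s}^{-1}\bm r_s,
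\]
so $\|\bm r_{s+1}\|\le2C_0$. Unrolling the definition of the $\bm r_l$ gives
\[
\vb_{s+1}-U\Lambda^{s+1}(1,\cb_{s+1})=\sum_{l=1}^{s+1}\Lambda^{s+1-l}\,\hat\Phi_{\iota_{s+1}}\cdots\hat\Phi_{\iota_{l+1}}\bm r_l.
\]

The affine map $\Phi_{\iota_{s+1}}\circ\dots\circ\Phi_{\iota_{l+1}}$ has a diagonal linear part. On a history coordinate its entry is at most $1$. On a stack coordinate its entry is $4^e$, where $e$ is the number of pops minus the number of pushes. An empty stack is never popped, so $e$ is at most the height of that stack at step $l$, which is at most $|\omega|+l$. The map also sends $\cb_l$ to $\cb_{s+1}$, so its constant term has norm at most $1+4^{|\omega|+l}$. Hence
\[
\|\hat\Phi_{\iota_{s+1}}\cdots\hat\Phi_{\iota_{l+1}}\|\le3\cdot4^{|\omega|+l},
\]
uniformly in $s$. It follows that
\[
\frac{\|\vb_{s+1}-U\Lambda^{s+1}(1,\cb_{s+1})\|}{U\Lambda^{s+1}}\le\frac{6C_04^{|\omega|}}U\sum_{l\ge1}\Big(\frac4\Lambda\Big)^l\le\frac1{100}
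\]
for $C_1=600C_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm universal}}

\noindent\textbf{The matrix.} Take $n=2P+1$. For $p,q\in[P]$, set
\[
M_{p,P+q}=M_{P+p,q}=\ell_q(\bm o_p),\qquad M_{P+p,0}=\chi_\halt(\bm o_p),
\]
and let all other entries be zero. If $p$ is the display term of $\iota$, label both $b_p$ and $b_{P+p}$ by $\iota$. Label $h$ by $\halt$.

\medskip\noindent\textbf{The prompt.} Let $U=C_24^{|\omega|}$ for a large integer $C_2$, and take $\vb_0,\vb_{-1}$ as in Lemma~\ref{lem recurrence}. Prescribe the contents
\[
z_q(0)=\ell_q(\vb_0),\qquad z_{P+q}(0)=\ell_q(\vb_{-1}),\qquad z_0(0)=\chi_\halt(\vb_0).
\]
Put every clock token other than $a_0$ at distance $G_0=C_3U$ below $a_0$. For a large integer $C_3$, these levels are $(0,G_0)$-ready, with spread at most $2G_0$. Shift them so that the lowest is $1+\log(2K/\delta)$.

Choose integers $N_j(L)$ with $|\log N_j(L)-y_j(0)|\le1$, and let the prompt contain $N_j(L)$ copies of each token $j$, in any order. This prompt is computable from $(\omega,\delta)$, and $\Pb(\Ec)\ge1-\delta$.

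\medskip\noindent\textbf{The run.} Define two registers by
\[
\vb^{(0)}(\sigma)=\vb_0+\frac14\sum_pw_{b_{P+p}}(\sigma)\,\bm o_p,\qquad
\vb^{(1)}(\sigma)=\vb_{-1}+\frac14\sum_pw_{b_p}(\sigma)\,\bm o_p.
\]
By \eqref{eq z}, at all times
\begin{equation}\label{eq registers}
z_q=\ell_q(\vb^{(0)}),\qquad z_{P+q}=\ell_q(\vb^{(1)}),\qquad z_0=\chi_\halt(\vb^{(0)})+2\kappa w_h.
\end{equation}
Apply Lemma~\ref{lem step} for $k=0,1,\dots,n-1,0,1,\dots$, for as long as its hypothesis at $k=0$ holds. Group the steps into \emph{sweeps} $s=0,1,\dots$. An even sweep consists of the steps $k=0,\dots,P$, and an odd sweep of the steps $k=P+1,\dots,2P$. Let $\vb_s$ be the value of register $s\bmod2$ at the start of sweep $s$.

By Lemma~\ref{lem step}(a), this register changes by $O(1)$ during sweep $s$. By \eqref{eq registers} and the same lemma, the other register changes by $f(\vb_s)+O(1)$. That register held $\vb_{s-1}+O(1)$ at the start of the sweep. Hence every completed sweep satisfies
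\[
\vb_{s+1}=\vb_{s-1}+f(\vb_s)+O(1),
\]
with a constant that does not depend on $C_2$ or $C_3$. By Lemma~\ref{lem recurrence}, for large $C_2$ the vector $\vb_s$ is $s$-valid for every sweep that is reached.

At the start of an even sweep $s$ we have $w_h=O(s)$, so $z_0=\chi_\halt(\vb_s)+O(s)$. Since $|\chi_\halt(\vb_s)|\ge U\Lambda^s/16$, for large $C_2$ we get $z_0\le-U/32\le-R$ if $\iota_s\ne\halt$, and $z_0\ge R$ if $\iota_s=\halt$. So the sweeps continue forever if the machine does not halt. Otherwise they continue until the first even $s$ with $\iota_s=\halt$, where Lemma~\ref{lem halt} applies.

\medskip\noindent\textbf{Proof of (ii).} By Lemma~\ref{lem halt}, $T_i(t)$ is bounded for every $i\ne h$. By \eqref{eq linear}, $\log N_h=3\kappa T_h+O(1)$ and $\log N_j=\kappa T_h+O(1)$ for $j\ne h$, where the constants may now depend on the run. Thus $m_h(t)\to1$ and $N_j(t)=\Theta(t^{1/3})$.

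\medskip\noindent\textbf{Proof of (i).} On $\Ec$, a token with deficit $D$ has frequency $O(e^{-D})$. In sweep $s$, the display neuron of $\iota_s$ has content at least $U/16-O(1)$ at its step. The other display neurons of that sweep have content at most $-U/16+O(1)$ at theirs. By Lemma~\ref{lem step}(b), exactly one labeled token exceeds frequency $0.99$ in each completed sweep, and its label is $\iota_s$. Consecutive sweeps use different tokens. Once Lemma~\ref{lem halt} applies, $h$ is the only labeled token that exceeds $0.99$. The proof of that lemma shows that it does so by the time $\sigma=g$.

Each step lasts at most a constant times the spread, and multiplies the spread by at most a constant. So the entry $\iota_s$ appears by time $\sigma\le C^{s+1}G_0$. On $\Ec$ we have $\log t\le\max_jy_j(0)+O(\sigma(t)+1)$, which gives the stated bound.

\medskip\noindent\textbf{Proof of (iii).} After $r$ steps the levels are $(r\bmod n,(2\mu)^rG_0)$-ready. So $\limsup_tm_{a_k}(t)=1$ for each of the $K/2$ clock tokens.

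During step $r$ we have $w_h=O(r)$, while $\sigma$ grows at least geometrically in $r$. Hence $T_h(t)=o(\sigma(t))$. All entries of $\A$ except $A_{hh}$ lie in $[0.99\kappa,1.01\kappa]$. By \eqref{eq linear}, every token satisfies
\[
(0.99-o(1))\kappa\sigma(t)\le\log N_j(t)\le(1.01+o(1))\kappa\sigma(t).
\]
Since $t=\sum_jN_j(t)$, we conclude that $\min_jN_j(t)\ge t^{0.9}$ for large $t$. \qed

\section{Proof of Lemma in Section~\ref{sec learning}}\label{app learning}

\noindent\textbf{Part (a).} The likelihood factorizes over the rows of $\A$. Parametrize row $i$ by its centered logarithm $\bm\theta\perp\one$, with true value $\bm\theta^\star$. Its log-likelihood is the concave function
\[
\mathcal L_t(\bm\theta)=\sum_{\tau=L}^{t-1}\one(x_\tau=i)\log p^{\bm\theta}_\tau(x_{\tau+1}),\qquad
p_\tau^{\bm\theta}(j)=\frac{N_j(\tau)e^{\theta_j}}{\sum_lN_l(\tau)e^{\theta_l}}.
\]
The gradient $\nabla\mathcal L_t(\bm\theta^\star)$ is a martingale with bounded increments. By Azuma's inequality and the Borel--Cantelli lemma, it is $O(t^{0.6})$ almost surely.

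For a unit vector $\bm u\perp\one$ and $\|\bm\theta-\bm\theta^\star\|_2\le1$,
\[
-\bm u^\top\nabla^2\mathcal L_t(\bm\theta)\bm u
=\sum_\tau\one(x_\tau=i)\operatorname{Var}_{j\sim p_\tau^{\bm\theta}}(u_j)
\ge c\sum_\tau\one(x_\tau=i)\min_jm_j(\tau).
\]
On $E$, for large $t$, the last sum has at least $t^{0.9}/2$ terms of size at least $t^{-0.1}$. So $\mathcal L_t$ is $ct^{0.8}$-strongly concave on this ball. By concavity, its global maximizer lies within $O(t^{-0.2})$ of $\bm\theta^\star$.

Now consider the event that $E$ holds and the estimate converges to the base chain of $\A$. It has probability $\Pb(E)$ under $\A$. It has probability zero under any $\A'$ with a different base chain, by the same argument applied to $\A'$. Hence $\sep(\A,X)\ge\Pb(E)$.

\medskip\noindent\textbf{Part (b).} Let $S=\sum_{\tau\ge L}\one(x_\tau=i)\,p_i(\tau)$, and let $t_k$ be the position of the $k$th occurrence of $i$. Then $S\le C\sum_kk/t_k$. If $N_i(t)=O(t^{1/3})$, then $t_k\ge ck^3$, and so $S<\infty$.

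Obtain $\A'$ by multiplying $A_{ii}$ by $1+\varepsilon$, with $\varepsilon>0$. The likelihood ratio $Z_t$ of $\A'$ to $\A$ up to time $t$ satisfies
\[
Z_t\ge\prod_{L\le\tau<t:\ x_\tau=i}\frac1{1+\varepsilon p_i(\tau)}\ge e^{-\varepsilon S}.
\]
Therefore
\[
\operatorname{TV}(\Pb_{\A,X},\Pb_{\A',X})=\lim_{t\to\infty}\E(1-Z_t)^+\le\E(1-e^{-\varepsilon S}).
\]
As $\varepsilon\to0$, the right side tends to $\Pb(S=\infty)$. \qed

\end{document}
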